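# Late Separation and Oscillation in a Hybrid Tseng Algorithm with Constant Step Size

Claude

*Autonomous unpublished manuscript*

**Abstract:** Cho's hybrid algorithm combines a Tseng step for a variational inequality, a strict pseudocontraction, and a viscosity term with coefficients $\beta_n$. Its limit does not depend on the starting point. We determine, up to constant factors, how uniform this behavior is over consistent monotone problems of unit size when the step size is a constant $\tau$. Any two runs are within $K\tau$ of each other after a number of steps that does not depend on the problem. However, for every nonincreasing $\{\beta_n\}$, there are problems in $\mathbf R^6$ on which two runs without inertia start arbitrarily close together and are $c\tau$ apart at arbitrarily late times. For constant weights and $\beta_n=(n+1)^{-s}$, $0<s\le1$, the worst-case number of fluctuations of a fixed size $\eta\le c\tau$ in $N$ steps has order $\tau N^{1-s/2}/\eta$. If the viscosity mapping is also constant, this number is bounded for $\eta\ge K\tau$.

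**Keywords:** Tseng's extragradient method; variational inequality; strict pseudocontraction; viscosity method; fluctuations; lower bound

---

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, with metric projection $P_C$ and normal cone $N_C$. We write $\mathrm{Fix}(S)$ for the fixed point set of an operator $S$. With $u,v$ ranging over its domain, $S$ is called

(i) a $\zeta$-strict pseudocontraction, $\zeta\in[0,1)$, if $\|Su-Sv\|^2\le\|u-v\|^2+\zeta\|(I-S)u-(I-S)v\|^2$, and nonexpansive if this holds with $\zeta=0$;

(ii) monotone if $\langle Su-Sv,u-v\rangle\ge0$;

(iii) pseudomonotone if $\langle Su,v-u\rangle\ge0$ implies $\langle Sv,v-u\rangle\ge0$;

(iv) firmly nonexpansive if $\langle Su-Sv,u-v\rangle\ge\|Su-Sv\|^2$.

For $A:H\to H$, let $\mathrm{VI}(C,A)$ be the set of $u\in C$ with $\langle Au,v-u\rangle\ge0$ for all $v\in C$. Korpelevich [1] solved this problem with two projections per step, and Tseng [2] replaced the second projection by an explicit correction. Norm convergence is usually obtained by adding an anchor [3] or a contraction $f$ [4]. Pseudomonotone versions of Tseng's method are studied in [5,6].

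Building on Yao et al. [7], Cho [8] combined these tools to find a point of $\Omega=\mathrm{Fix}(T)\cap\mathrm{VI}(C,A)\ne\emptyset$, where $T$ is a strict pseudocontraction. The method is Algorithm 1 below. Let $A$ be pseudomonotone, Lipschitz and sequentially weakly continuous, with bounded range. Theorem 1 of [8] states that the iterates converge to the point $x^*=P_\Omega f(x^*)$ if and only if $x_n-x_{n+1}\to0$ and $\sup_n\|x_n-f(x_n)\|<\infty$.

No problem-independent rate can be added to this theorem. Indeed, take $H=C=\mathbf R$, $A=0$, $f\equiv1$ and $Tx=(1-\vartheta)x$. Then $x^*=0$, but for small $\vartheta>0$ the run from $1$ stays near $1$ as long as we please. Two natural improvements survive this objection.

- **Uniform merging.** Two runs of the classical viscosity iteration for a nonexpansive mapping approach each other at the rate $\prod_k(1-(1-\kappa)\beta_k)$, where $\kappa$ is the contraction constant of $f$. Does Algorithm 1 also forget its starting point at a problem-independent rate?
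- **Uniformly few fluctuations.** A sequence has $k$ *$\eta$-fluctuations* if there are indices $i_1<j_1\le i_2<j_2\le\dots\le i_k<j_k$ with $\|x_{i_l}-x_{j_l}\|\ge\eta$ for all $l$. A bound on $k$ is a standard substitute for a rate [9,10]. Does Algorithm 1 have one?

We show that both improvements hold down to a resolution proportional to the step size, and fail below it. We normalize the Lipschitz constant and the size of the data to one, and work in the regime where the adaptive rule keeps the step size at a constant $\tau$.

1. For every nonincreasing $\{\beta_n\}$, both improvements fail at resolution $c\tau$ for runs without inertia (Theorem 1). The examples lie in $\mathbf R^6$ and satisfy all hypotheses of [8], and the runs converge.
2. For monotone $A$, all runs merge uniformly up to distance $K\tau$ (Theorem 2). This is false for pseudomonotone $A$ (Example 1).
3. For monotone $A$, constant weights and $\beta_n=(n+1)^{-s}$, the worst-case number of $\eta$-fluctuations in $N$ steps has order $\tau N^{1-s/2}/\eta$ for fixed $\eta\le c\tau$. If $f$ is constant, it is bounded for $\eta\ge K\tau$. In this setting both improvements hold at every resolution when $T=I$ or $A=0$, so the failure comes from combining the two problems (Theorem 3 and Corollary 1).

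The closest earlier results concern other schemes. Gorbunov et al. [11] showed that a single extragradient step can increase distances; see [12] for Runge–Kutta methods. As in those papers, we prescribe an operator on a subset and then extend it. Zhang et al. [13] bounded the sensitivity of the extragradient method to its starting point and reduced it by regularization. Kohlenbach [14] gave quantitative versions of the convergence theorems for anchored nonexpansive mappings. To our knowledge, it has not been determined whether the expansion in an extragradient step can overcome the viscosity term on a consistent problem, or by how much.

Section 2 collects the tools. Section 3 proves the lower bound and the matching upper bounds. Section 4 draws consequences, including for the weights used in [8].

## 2. Preliminaries

**Lemma 1** ([15]). *Let $T:H\to H$ be a $\zeta$-strict pseudocontraction, $0<\lambda\le1-\zeta$ and $B=\lambda(I-T)$. Then $I-B$ is nonexpansive. Equivalently, $2\langle Bu-Bv,u-v\rangle\ge\|Bu-Bv\|^2$ for all $u,v$.*

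**Lemma 2** ([16]). *Let $A:H\to H$ be monotone and Lipschitz, and let $\tau>0$. Then $J=(I+\tau(A+N_C))^{-1}$ is a nonexpansive mapping defined on all of $H$, and $\mathrm{Fix}(J)=\mathrm{VI}(C,A)$.*

**Lemma 3** ([17]). *A firmly nonexpansive mapping from a nonempty subset of $H$ into $H$ has a firmly nonexpansive extension to $H$ whose range lies in the closed convex hull of the original range.*

**Lemma 4.** *Let $\mu\in(0,1)$, $\nu>0$, $\theta\in[\nu,1-\nu]$ and $\varrho\ge0$. Suppose that $X,a,d,e,\iota,\iota'\in H$ satisfy*
$$\langle a,X+\iota-a-e\rangle\ge0,\qquad 2\langle d,X+\iota'-a\rangle\ge\|d\|^2,\qquad \|e\|\le\mu\|a+e\|+\varrho .$$
*Then, with $c_0,K>0$ depending only on $\mu$ and $\nu$,*
$$\|X-\theta(a+d)\|^2\le\|X\|^2-c_0(\|a\|^2+\|d\|^2)+K(\varrho^2+\|\iota\|^2+\|\iota'\|^2).$$

**Proof.** Adding twice the first hypothesis to the second gives
$$2\langle a+d,X\rangle\ge\|a+d\|^2+\|a+e\|^2-\|e\|^2-2\|a\|\|\iota\|-2\|d\|\|\iota'\|.$$
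By convexity, $\|e\|^2\le\mu\|a+e\|^2+\varrho^2/(1-\mu)$. Hence
$$\begin{aligned}\|X-\theta(a+d)\|^2\le{}&\|X\|^2-\theta(1-\theta)\|a+d\|^2-\theta(1-\mu)\|a+e\|^2\\&+\frac{\varrho^2}{1-\mu}+2\|a\|\|\iota\|+2\|d\|\|\iota'\|.\end{aligned}$$
Now use $\|a\|\le2\|a+e\|+\varrho$ and $\|d\|\le\|a+d\|+\|a\|$, and apply Young's inequality to the last two terms. □

## 3. Results

Fix $\mu\in(0,1)$, $\zeta\in[0,1)$, $\kappa\in[0,\frac12)$, $\{\epsilon_n\}\subset(0,1]$, $\{\beta_n\}\subset(0,1)$ and *weights* $\{\sigma_n\},\{\gamma_n\},\{\delta_n\}\subset(0,1)$. We assume the following conditions, all of which hold in [8]:
$$\sigma_n+\gamma_n+\delta_n=1,\qquad \nu:=\inf_n\min\{\sigma_n,\delta_n\}>0,\qquad(\gamma_n+\delta_n)\zeta\le\gamma_n<(1-2\kappa)\delta_n,$$
$$\beta_n\to0,\qquad\textstyle\sum_n\beta_n=\infty,\qquad\epsilon_n/\beta_n\to0 .$$

A *problem* consists of $H$, $C$, a pseudomonotone $1$-Lipschitz operator $A:H\to H$, a $\zeta$-strict pseudocontraction $T:H\to H$, a $\kappa$-contraction $f:H\to C$, and a point $p\in\Omega$ with $\|f(p)-p\|\le1$. A *run* is a sequence generated by Algorithm 1 with $\|x_1-p\|\le1$.

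---

**Algorithm 1** ([8]). Take $x_0,x_1\in H$, $\alpha>0$ and $\tau_1>0$.

**Step 1.** Choose $\alpha_n\in[0,\alpha]$ with $\alpha_n\|x_n-x_{n-1}\|\le\epsilon_n$, and put $w_n=x_n+\alpha_n(x_n-x_{n-1})$.

**Step 2.** Put $y_n=P_C(w_n-\tau_nAw_n)$ and $u_n=y_n-\tau_n(Ay_n-Aw_n)$.

**Step 3.** Put $z_n=\beta_nf(x_n)+(1-\beta_n)u_n$ and $x_{n+1}=\sigma_nx_n+\gamma_nu_n+\delta_nTz_n$. Set $\tau_{n+1}=\min\{\tau_n,\ \mu\|w_n-y_n\|/\|Aw_n-Ay_n\|\}$, or $\tau_{n+1}=\tau_n$ if $Aw_n=Ay_n$.

---

**Remark 1.** *We assume throughout that $\tau:=\tau_1\le\mu$, so that $\tau_n\equiv\tau$. If $A$ is $L$-Lipschitz and $\|x_1-p\|,\|f(p)-p\|\le R$, rescaling reduces to our normalization. The assumption then reads $\tau L\le\mu$, and the resolution $\tau$ becomes $\tau LR$.*

The letter $K$ denotes constants that depend only on $\mu$ and the five parameter sequences. They do not depend on $\tau$, the problem or the run. An integer is called *uniform* if it depends only on the parameters, on $\tau$, and on the number $\eta$ where one is present.

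Put $\theta_n=1-\sigma_n\in[\nu,1-\nu]$ and $B_n=(\delta_n/\theta_n)(I-T)$. Since $\delta_n/\theta_n\le1-\zeta$, Lemma 1 applies to $B_n$. Define
$$\iota_n=w_n-x_n,\quad a_n=w_n-u_n,\quad e_n=u_n-y_n,\quad d_n=B_nz_n,\quad g_n=f(x_n)-u_n .$$
Then $\|\iota_n\|\le\epsilon_n\le K\beta_n$ and $z_n=u_n+\beta_ng_n$. Also,
$$a_n=(w_n-\tau Aw_n-y_n)+\tau Ay_n\in\tau(A+N_C)y_n,\qquad\|e_n\|\le\tau\|a_n+e_n\|,\tag{1}$$
$$x_{n+1}=x_n-\theta_n(a_n+d_n)+\theta_n\iota_n+\delta_n\beta_ng_n.\tag{2}$$

**Lemma 5.** *For every run, the vectors $x_n-p$, $a_n$, $d_n$ and $g_n$ have norm at most $K$, and*
$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-c_0(\|a_n\|^2+\|d_n\|^2)+K\beta_n.\tag{3}$$

**Proof.** By (1) and pseudomonotonicity, $\langle a_n,y_n-p\rangle\ge0$. This gives Tseng's inequality
$$\|w_n-p\|^2\ge\|u_n-p\|^2+\|a_n+e_n\|^2-\|e_n\|^2\ge\|u_n-p\|^2 .$$
Consequently,
$$\|z_n-p\|\le(1-(1-\kappa)\beta_n)\|x_n-p\|+\beta_n+\epsilon_n,\qquad\|g_n\|\le(1+\kappa)\|x_n-p\|+1+\epsilon_n .$$
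We have $x_{n+1}=\sigma_nx_n+\theta_n(I-B_n)z_n-\gamma_n\beta_ng_n$ and
$$\theta_n(1-\kappa)-\gamma_n(1+\kappa)=(1-\kappa)\delta_n-2\kappa\gamma_n\ge\delta_n/4 .$$
Therefore
$$\|x_{n+1}-p\|\le(1-\nu\beta_n/4)\|x_n-p\|+2\beta_n+2\epsilon_n,\tag{4}$$
and $\|x_n-p\|\le K$ by induction. The other bounds follow, since $\|a_n\|\le2\|w_n-p\|$ and $\|d_n\|\le2\|z_n-p\|$.

Apply Lemma 4 with $X=x_n-p$, $(a,d,e,\iota)=(a_n,d_n,e_n,\iota_n)$, $\iota'=\iota_n+\beta_ng_n$ and $\varrho=0$. Its hypotheses hold because $X+\iota-a-e=y_n-p$ and $X+\iota'-a=z_n-p$. Together with (2), it yields (3). □

We now construct the operator for the lower bound. Write points of $\mathbf R^6=\mathbf C\times\mathbf C\times\mathbf R\times\mathbf R$ as $(v,\psi,t,\xi)$. Given $0<h\le\rho$, put $r_0=(h/\rho)^4$ and, for $r\in\mathbf C$,
$$G(r)=\frac{r}{\max\{|r|,r_0\}^{1/4}},\qquad F(r)=\frac{r}{\max\{|r|,r_0\}^{1/2}} .$$

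**Lemma 6.** *There is a firmly nonexpansive $A:\mathbf R^6\to\mathbf R^6$, with $\|Ax\|\le2h$ for all $x$, that vanishes on $D_0=\{(v,0,t,0):|v|\le\rho\}$ and satisfies*
$$A(v,\psi,t,\xi)=\Big(\frac{h^2}{4\rho}F(v/\rho),\ \frac{\psi+hG(v/\rho)}4,\ 0,\ h\Big)\tag{5}$$
*on $D_1=\{|v|\le\rho,\ |\psi|\le h,\ \xi\ge2h\}$.*

**Proof.** Let $\bar r=\max\{|r|,r_0\}$. Off the circle $|r|=r_0$, the real Jacobians $G'$ and $F'$ are symmetric. Their eigenvalues lie in $[0,\bar r^{-1/4}]$ and $[\frac12\bar r^{-1/2},\bar r^{-1/2}]$, respectively. Thus $(G')^2\le2F'$ and $(F')^2\le(\rho/h)^2F'$ as quadratic forms.

Let $\Delta$ denote the difference between values at two points. Integrating along the segment between them and using Jensen's inequality, we get
$$|\Delta G|^2\le2\Pi,\qquad|\Delta F|^2\le(\rho/h)^2\,\Pi,\qquad\text{where }\Pi=\langle\Delta F,\Delta r\rangle\ge0 .$$

Take two points of $D_1$, put $r=v/\rho$, and let $A_2$ be the second component of (5). Since $\Delta\psi=4\Delta A_2-h\Delta G$,
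$$\langle\Delta A_2,\Delta\psi\rangle-|\Delta A_2|^2\ge3|\Delta A_2|^2-h|\Delta A_2||\Delta G|\ge-h^2|\Delta G|^2/12 .$$
Hence $\langle\Delta A,\Delta x\rangle-\|\Delta A\|^2\ge h^2\Pi\,(\frac14-\frac1{16}-\frac16)\ge0$.

Next take $x\in D_1$ and $y\in D_0$. We have $|F|,|G|\le1$ on the unit disc. The first, second and fourth components therefore contribute at least $-\frac{h^2}2-\frac{h^2}{16}$, $-\frac{h^2}{12}$ and $h^2$ to $\langle Ax,x-y\rangle-\|Ax\|^2$. This quantity is thus positive.

So the prescribed values define a firmly nonexpansive mapping on $D_0\cup D_1$, bounded by $2h$. Lemma 3 finishes the proof. □

Put $\beta_n^*=\max\{\beta_n,1/n\}$. Call $N$ *regular* if $n^{3/2}\beta_n^*\le N^{3/2}\beta_N^*$ for all $n\le N$. Since $n^{3/2}\beta_n^*\to\infty$, there are infinitely many regular integers. If $\beta_n=(n+1)^{-s}$ with $0<s\le1$, every $N$ is regular.

**Theorem 1.** *Let $\{\beta_n\}$ be nonincreasing, and put $c=\nu^2/(320\cdot80^4)$. Fix $\eta\in(0,c\tau]$ and $v_1\in\mathbf C$ with $0<|v_1|\le\eta$. For every sufficiently large regular $N$, there is a problem in $\mathbf R^6$ in which $C$ is a linear subspace, $A$ is firmly nonexpansive with bounded range, $T$ is affine and nonexpansive, $f\equiv0$ and $\Omega=\{p\}$, with the following property. The two runs with $\alpha_n\equiv0$ and $x_1^\pm=(\pm v_1,0,\frac14,\frac14)$ satisfy:*

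*(i) $\|x_n^+-x_n^-\|\ge2\eta$ for $N/2\le n\le N$;*

*(ii) each has at least $c\tau N\sqrt{\beta_N^*}/\eta$ $\eta$-fluctuations among its first $N$ terms;*

*(iii) both converge to $p$, and hence satisfy the criterion of [8].*

In the example, the viscosity term holds the iterates away from $p$ until time $N$, so $T$ keeps pushing them slightly out of $C$. There Tseng's correction is nonzero, and $T$ converts it into an outward push on the rotating coordinate $v$.

**Proof.** Put
$$b=\beta_N^*,\qquad r_*=80^{-4},\qquad\rho=\frac{2\eta}{r_*},\qquad h=\frac{\nu\sqrt b}8,\qquad\omega=\frac{\tau h}\rho .$$
As $N\to\infty$, $\rho$ is fixed, while $h$ and $\omega$ are fixed multiples of $\sqrt b\to0$. We may thus assume that $\omega$ is small and $r_0<r_*/2$. From $\eta\le c\tau$ we get $\rho\le\nu^2\tau/160$, so
$$\omega^2\ge400\,b/\nu^2\ge400/(\nu^2N).\tag{6}$$
Let $C=\{\psi=0,\ \xi=0\}$, take $A$ from Lemma 6, and define
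$$T(v,\psi,t,\xi)=\Big(e^{i\omega}(v\cos\omega+\psi\sin\omega),\ 0,\ t+\tfrac b4(1-t),\ \tfrac{\sqrt b}2(1-t)\Big).$$
This mapping is nonexpansive by the Cauchy–Schwarz inequality and because $(1-\frac b4)^2+\frac b4\le1$. Its only fixed point is $p=(0,0,1,0)$. As $p\in D_0$, we have $Ap=0$ and $\Omega=\{p\}$. Moreover, $\|f(p)-p\|=1$ and $\|x_1^\pm-p\|\le1$.

Write $x_n^+=(v_n,\psi_n,t_n,\xi_n)$, $r_n=v_n/\rho$ and $k_n=\max\{|r_n|,r_0\}^{-1/4}$ for $n\ge1$. Note that $k_n\le\tau/\omega$.

**Step 1.** We show that, for $1\le n\le N$,
$$0<|r_n|\le1,\qquad|\psi_n|\le\tfrac h2|G(r_n)|,\qquad0\le t_n\le\tfrac12,\qquad\xi_n\ge2h.\tag{7}$$
This holds for $n=1$. Suppose that it holds up to some $n<N$. Then $x_n^+\in D_1$, and the first component of $Ax_n^+$ is $v_n$ times a number in $[0,\frac14]$. Hence $y_n\in D_0$, $Ay_n=0$, and
$$u_n=y_n+\tau Ax_n^+=(v_n,\phi_n,t_n,\tau h),\qquad\phi_n=\tfrac\tau4\big(\psi_n+hG(r_n)\big).$$
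Write $\psi_n=\chi_nhG(r_n)$ with $|\chi_n|\le\frac12$. Step 3 of the algorithm becomes
$$\begin{aligned}
r_{n+1}&=\big[1-\delta_n+\delta_n(1-\beta_n)M_n\big]r_n,\qquad M_n=e^{i\omega}\Big(\cos\omega+\frac{\omega\sin\omega}4k_n(1+\chi_n)\Big),\\
\psi_{n+1}&=\sigma_n\psi_n+\gamma_n\phi_n,\\
t_{n+1}&=(1-\delta_n)t_n+\delta_n\big[\tfrac b4+(1-\tfrac b4)(1-\beta_n)t_n\big],\\
\xi_{n+1}&=\sigma_n\xi_n+\gamma_n\tau h+\delta_n\tfrac{\sqrt b}2\big[1-(1-\beta_n)t_n\big].
\end{aligned}\tag{8}$$

The last line gives $\xi_{n+1}\ge\nu\sqrt b/4=2h$. The third line gives $0\le t_{j+1}\le(1-\delta_j\beta_j)t_j+\delta_jb/4$ for all $j\le n$. If $b=1/N$, this implies $t_{n+1}\le\frac14+\frac{nb}4\le\frac12$. If $b=\beta_N$, then $\beta_j\ge b$, and it implies $t_{n+1}\le\frac14$.

Since $k_n|r_n|=|G(r_n)|\le1$, we have $|M_nr_n|\le\cos\omega+\frac38\omega^2\le1$. So $|r_{n+1}|\le1$. For small $\omega$ we also have
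$$\mathrm{Re}\,M_n\ge\cos^2\omega+\frac{\omega\sin\omega}4k_n\big(\cos\omega-\tfrac12\big)\ge1-\omega^2+\frac{\omega^2k_n}{10}.\tag{9}$$
In particular, $|r_{n+1}|\ge(1-\delta_n)|r_n|>0$.

As a function of $|r|$, $|G(r)|$ is nondecreasing and concave, and it vanishes at $0$. Thus $|G(r_{n+1})|\ge(1-\delta_n)|G(r_n)|$. Since $|\phi_n|\le\frac h2|G(r_n)|$, we obtain
$$|\psi_{n+1}|\le(1-\delta_n)\tfrac h2|G(r_n)|\le\tfrac h2|G(r_{n+1})| .$$
This proves (7). By symmetry, $x_n^-=(-v_n,-\psi_n,t_n,\xi_n)$ for $n\le N$.

**Step 2.** We show that $|r_n|\ge r_*/2$ for $N/2\le n\le N$. In this step, implied constants may depend on everything except $N$ and $n$. By regularity,
$$\sum_{n\le N}\beta_n\le\int_0^\infty\min\{1,b(N/x)^{3/2}\}\,dx=3Nb^{2/3}.$$
By (8) and (9), $|r_{n+1}|\ge(1-\beta_n)(1-\omega^2)|r_n|$. Since $\beta_n\le\beta_1<1$, it follows that
$$\ln(1/|r_n|)=O(Nb^{2/3})\qquad(n\le N).\tag{10}$$

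For $N/4\le n<N$, regularity and (6) give $\beta_n\le8b\le\omega^2\le\frac12$. Hence
$$|r_{n+1}|\ge\Big[1+\delta_n\omega^2\Big(\frac{k_n}{20}-2\Big)\Big]|r_n|\ge\frac{|r_n|}2.\tag{11}$$
If in addition $|r_n|\le r_*$, then $k_n\ge80$, and so
$$|r_{n+1}|\ge\big(1+\nu\omega^2k_n/40\big)|r_n|.\tag{12}$$

Follow the sequence from time $\lceil N/4\rceil$. While $|r_n|\le r_0$, the factor in (12) equals $1+\nu\tau\omega/40$. By (10), this stage lasts $O(Nb^{1/6})=o(N)$ steps.

While $r_0\le|r_n|\le r_*$, we have $k_n=|r_n|^{-1/4}$. Since $(1+x)^{1/4}\ge1+x/5$ on $[0,\frac1{40}]$, (12) gives
$$|r_{n+1}|^{1/4}\ge|r_n|^{1/4}+\nu\omega^2/200 .$$
By (6), this stage lasts at most $N/160+1$ steps.

Thus, for large $N$, $|r_n|>r_*$ at some time in $[N/4,N/2]$. From then on, (11) and (12) keep $|r_n|\ge r_*/2$. This means $|v_n|\ge\eta$, which proves (i).

**Step 3.** We count the fluctuations. For $N/2\le n<N$, we have $k_n\le100$ and $\beta_n\le\omega^2$. By (8),
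$$v_{n+1}/v_n=1+i\delta_n\omega+O(\omega^2).$$
So the argument of $v_n$ increases by an amount in $[\nu\omega/2,2\omega]$ at every step.

Cut $[N/2,N]$ into consecutive stretches, ending each as soon as the argument has increased by at least $\pi/2$. The increase on a complete stretch lies in $[\pi/2,\pi]$. Since $|v_n|\ge\eta$, its endpoints form an $\eta$-fluctuation. As $N\omega\to\infty$, the number of complete stretches is, for large $N$, at least
$$\frac{(N/2-1)\nu\omega}{2\pi}-1\ge\frac{\nu N\omega}{20}=\frac{c\tau N\sqrt b}\eta .$$
This proves (ii).

**Step 4.** We prove convergence. The linear part of $I-T$ is invertible, so $\|z_n-p\|\le K'\|d_n\|$ for a constant $K'$ depending on the problem. Also $\|x_n-z_n\|\le\|a_n\|+K\beta_n$. Hence (3) gives, for either run,
$$\|x_{n+1}-p\|^2\le(1-c')\|x_n-p\|^2+K''\beta_n$$
with some $c'\in(0,1)$ and $K''>0$. Since $\beta_n\to0$, (iii) follows. □

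**Remark 2.** *In this example $P_C(I-\tau A)$ is nonexpansive. If Tseng's correction is deleted, so that $u_n=y_n$, the computation leading to (4) gives $\|x_{n+1}^+-x_{n+1}^-\|\le(1-\nu\beta_n/4)\|x_n^+-x_n^-\|$. The separation is therefore caused by the correction.*

For the upper bounds, let $A$ be monotone and let $J$ be as in Lemma 2. Define
$$W_n=\sigma_nI+\theta_n(I-B_n)J,\qquad\Phi_n=(1-\delta_n\beta_n)W_n+\delta_n\beta_nf .$$
The mapping $W_n$ is nonexpansive and fixes $p$. The mapping $\Phi_n$ is $(1-\delta_n\beta_n/2)$-Lipschitz and maps the ball $\{\|x-p\|\le2\}$ into itself.

Given $m\ge1$ and a point $\bar x_m$ of this ball, the *reference sequence* is $\bar x_{n+1}=\Phi_n\bar x_n$ for $n\ge m$. Put
$$\bar a_n=\bar x_n-J\bar x_n,\qquad\bar d_n=B_nJ\bar x_n,\qquad X_n=x_n-\bar x_n,\qquad\lambda_m=\sup_{n\ge m}\Big(\frac{\beta_n}{\tau^2}+\frac{\epsilon_n}{\beta_n}\Big),$$
$$E_n^2=\|a_n-\bar a_n\|^2+\|d_n-\bar d_n\|^2,\qquad\bar E_n^2=\|\bar a_n\|^2+\|\bar d_n\|^2 .$$
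Then $W_n\bar x_n=\bar x_n-\theta_n(\bar a_n+\bar d_n)$, and $\lambda_m\to0$.

**Lemma 7.** *Let $A$ be monotone. For $n\ge m$, we have $\|X_{n+1}-X_n\|\le2E_n+K\beta_n$ and*
$$\|X_{n+1}\|^2+\tfrac{c_0}2E_n^2\le(1-\nu\beta_n)\|X_n\|^2+K\tau^2\bar E_n^2+K\lambda_m\beta_n.\tag{13}$$
*Moreover, there are numbers $V_n$ with $\|X_n\|^2\le V_n\le K$ such that*
$$V_{n+1}+\tfrac{c_0}2E_n^2\le(1-\nu\beta_n)V_n+K(\tau^2+\lambda_m)\beta_n.\tag{14}$$

**Proof.** Put $a=a_n-\bar a_n$, $d=d_n-\bar d_n$, $Y=X_n-\theta_n(a+d)$ and $\bar g_n=f(\bar x_n)-W_n\bar x_n$. All these vectors have norm at most $K$. By (2),
$$X_{n+1}=Y+\theta_n\iota_n+\delta_n\beta_n(g_n-\bar g_n),\tag{15}$$
which gives the first claim.

With $\iota'=\iota_n+\beta_ng_n$, we have
$$X_n+\iota_n-a-e_n=y_n-J\bar x_n,\qquad X_n+\iota'-a=z_n-J\bar x_n .$$
So the first two hypotheses of Lemma 4 follow from the monotonicity of $A+N_C$ and from Lemma 1. By (1), the third holds with $\varrho=\tau\|\bar a_n\|$. Thus
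$$\|Y\|^2\le\|X_n\|^2-c_0E_n^2+K(\tau^2\bar E_n^2+\beta_n^2).$$
Next,
$$g_n-\bar g_n=f(x_n)-f(\bar x_n)-X_n-\iota_n+a_n-\theta_n(\bar a_n+\bar d_n).$$
Since $\kappa<\frac12$ and $\|Y-X_n\|\le2E_n$, this gives
$$2\langle Y,g_n-\bar g_n\rangle\le-\|X_n\|^2+K(E_n+\bar E_n+\epsilon_n).$$
Squaring (15), we obtain
$$\|X_{n+1}\|^2\le(1-\nu\beta_n)\|X_n\|^2-c_0E_n^2+K\big(\tau^2\bar E_n^2+\beta_nE_n+\beta_n\bar E_n+\beta_n^2+\epsilon_n\big).$$
Absorb $K\beta_nE_n$ by Young's inequality, and use $\beta_n\bar E_n\le\tau^2\bar E_n^2+\beta_n^2/\tau^2$. This proves (13).

Finally, apply Lemma 4 with $X=\bar x_n-p$, $(a,d)=(\bar a_n,\bar d_n)$, $e=\iota=\iota'=0$ and $\varrho=0$. It gives
$$c_0\bar E_n^2\le\|\bar x_n-p\|^2-\|\bar x_{n+1}-p\|^2+K\beta_n .$$
Insert this in (13). Since $\|\bar x_n-p\|\le2$, (14) holds for $V_n=\|X_n\|^2+(K/c_0)\tau^2\|\bar x_n-p\|^2$, where $K$ is the constant of (13). □

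**Theorem 2.** *There is a uniform $n_0$ such that any two runs $\{x_n\},\{x_n'\}$ of a problem with monotone $A$ satisfy $\|x_n-x_n'\|\le K\tau$ for all $n\ge n_0$.*

**Proof.** Choose $m$ with $\lambda_m\le\tau^2$, and take $\bar x_m=p$. Iterating (14) gives
$$\|x_n-\bar x_n\|^2\le K\prod_{k=m}^{n-1}(1-\nu\beta_k)+K\tau^2 .$$
Since $\sum\beta_k=\infty$, the product is at most $\tau^2$ from some uniform $n_0$ on. The same estimate holds for $\{x_n'\}$ with the same reference sequence. □

**Theorem 3.** *Let the weights be constant, and let $\beta_n=(n+1)^{-s}$ with $0<s\le1$. Consider problems with monotone $A$, and put $\eta=\tau$. For problems with $T=I$ or $A=0$, one may instead fix any $\eta\in(0,\tau]$. There are a constant $K$, independent of $\eta$, and uniform integers $n_0$ and $M$ such that:*

*(i) two runs of the same problem satisfy $\|x_n-x_n'\|\le K\eta$ for $n\ge n_0$;*

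*(ii) every run satisfies $\sum_{n<N}\|x_{n+1}-x_n\|\le K\eta N^{1-s/2}$ for $N\ge n_0$;*

*(iii) if $f$ is constant, every run has at most $M$ fluctuations of size $K\eta$.*

**Proof.** If $A=0$, the runs do not depend on $\tau$, so that case follows from the general one with step size $\eta$. We therefore assume that $\eta=\tau$ or $T=I$. Write $W=W_n$, $\delta=\delta_n$ and $\theta=\theta_n$. Let $q_n$ be the fixed point of $\Phi_n$, so that $\|q_n-p\|\le2$.

Choose $\Lambda=2^l$ with $(\Lambda/2)^{-\nu}\le\eta^2$. For each power of two $m$, let $I_m=[\Lambda m,2\Lambda m)$, and use the reference sequence with $\bar x_m=q_m$. Below, "large $m$" means that $m$ exceeds a uniform integer.

**Step 1.** We compare the run with the reference sequence on $I_m$. We have $\bar x_{m+1}=\bar x_m$ and $\beta_{n-1}-\beta_n\le\beta_n/n$. The usual recursion for increments (cf. [18]) gives, for $n>m$,
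$$\|\bar x_{n+1}-\bar x_n\|\le(1-\delta\beta_n/2)\|\bar x_n-\bar x_{n-1}\|+4\delta\beta_n/n .$$
By induction,
$$\|\bar x_{n+1}-\bar x_n\|\le8/m\qquad(n\ge m).\tag{16}$$

We claim that, for large $m$ and $m\le n\le2\Lambda m$,
$$V_{n+1}+\tfrac{c_0}2E_n^2\le(1-\nu\beta_n)V_n+K\eta^2\beta_n.\tag{17}$$
If $\eta=\tau$, this follows from (14). If $T=I$, then $\bar d_n=0$, and (16) gives
$$\theta\bar E_n=\|\bar x_n-W\bar x_n\|\le8/m+4\beta_n\le K\Lambda\beta_n .$$
So $\bar E_n^2\le\eta^2\beta_n$ for large $m$, and (13) gives (17) with $V_n$ redefined as $\|X_n\|^2$.

Since $\prod_{k=m}^{\Lambda m-1}(1-\nu\beta_k)\le(\Lambda/2)^{-\nu}\le\eta^2$, iterating and then summing (17) yields
$$\|X_n\|^2\le V_n\le K\eta^2\quad(n\in I_m),\qquad\sum_{n\in I_m}E_n^2\le K\eta^2(\Lambda m)^{1-s}.\tag{18}$$
The reference sequence does not depend on the run, so (i) follows.

**Step 2.** We bound the length of the run. By Lemma 7, (16), (18) and the Cauchy–Schwarz inequality,
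$$\sum_{n\in I_m}\|x_{n+1}-x_n\|\le8\Lambda+K\eta(\Lambda m)^{1-s/2}+K(\Lambda m)^{1-s}.$$
For large $m$ the middle term dominates. Sum over the powers of two $m\le N/\Lambda$. The uniformly bounded number of initial steps, each of length at most $K$, is absorbed when $N$ is large. This proves (ii).

**Step 3.** We bound the fluctuations when $f\equiv u$. With $\ell_n=\delta\beta_n/(1-\delta\beta_n)$, we have $(I-W)q_n=\ell_n(u-q_n)$. As in [3], the monotonicity of $I-W$ gives, for $j>n$,
$$\|q_j-q_n\|^2\le\frac{\ell_n-\ell_j}{\ell_n+\ell_j}\big(\|q_j-u\|^2-\|q_n-u\|^2\big).$$
Thus $\|q_n-u\|$ is nondecreasing. It is at most $3$, so $\{q_n\}$ has at most $9/\eta^2$ $\eta$-fluctuations. For $j=n+1$ the fraction is at most $K/n$, which gives $\sum_nn\|q_{n+1}-q_n\|^2\le K$.

Put $L_m=\sum_{k=m}^{2\Lambda m}\|q_{k+1}-q_k\|$. Since $\|\bar x_{n+1}-q_n\|\le\|\bar x_n-q_n\|$ and $\bar x_m=q_m$, we have $\|\bar x_n-q_n\|\le L_m$ on $I_m$. Moreover,
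$$L_m^2\le2\Lambda\sum_{k=m}^{2\Lambda m}k\|q_{k+1}-q_k\|^2,$$
and each $k$ occurs in this sum for at most $l+2$ powers of two $m$. Hence $L_m>\eta$ for at most $K\Lambda(l+2)/\eta^2$ values of $m$. Call these values exceptional.

The positive integers now split into a uniformly bounded number of intervals of three kinds:

- an initial interval of uniformly bounded length;
- exceptional intervals $I_m$, on which the run is within $K\eta$ of a sequence of total length at most $8\Lambda$, by (16) and (18);
- maximal unions of consecutive nonexceptional intervals $I_m$, on which the run is within $(K+1)\eta$ of $\{q_n\}$.

On each interval the number of $(2K+3)\eta$-fluctuations is uniformly bounded. At most one fluctuation crosses each boundary between intervals. This proves (iii). □

## 4. Applications

We first combine the bounds. Consider all problems with monotone $A$ and constant $f$. Let $\mathrm{Sep}(N)$ be the supremum of $\|x_N-x_N'\|$ over pairs of runs of such a problem. Let $\mathrm{Fl}(N,\eta)$ be the supremum of the number of $\eta$-fluctuations among the first $N$ terms of a run.

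**Corollary 1.** *Let the weights be constant, and let $\beta_n=(n+1)^{-s}$ with $0<s\le1$. For fixed $\eta\in(0,c\tau]$ and all large $N$,*
$$c\tau\le\mathrm{Sep}(N)\le K\tau,\qquad\frac{c\,\tau N^{1-s/2}}{2\eta}\le\mathrm{Fl}(N,\eta)\le\frac{K\tau N^{1-s/2}}\eta .$$
*For $\eta\ge K\tau$, we have $\sup_N\mathrm{Fl}(N,\eta)<\infty$.*

**Proof.** The lower bounds follow from Theorem 1. The upper bounds follow from Theorem 3, since each $\eta$-fluctuation uses length at least $\eta$. □

The illustration in [8] takes $\sigma_n=\frac13$, $\gamma_n=\frac16$, $\delta_n=\frac12$, $\beta_n=\frac1{n+1}$, $\epsilon_n=n^{-2}$ and $\mu=\frac12$. For these parameters and any $\tau\le\frac12$, the worst-case number of fluctuations of a small fixed size grows like $\sqrt N$.

The exponent $1-s/2$ is also exact for pseudomonotone $A$. Indeed, (2) and (3) give $\sum_{n=m}^{2m-1}\|x_{n+1}-x_n\|^2\le Km^{1-s}$. Hence the first $N$ steps of any run have total length at most $KN^{1-s/2}$.

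In infinite dimensions, a single problem defeats any prescribed rate of merging.

**Corollary 2.** *Let $\{\beta_n\}$ be nonincreasing, and let $\vartheta_n\to0$. There is a problem in $\ell^2$ with $T$ nonexpansive and with $A$ firmly nonexpansive, sequentially weakly continuous and of bounded range, on which two runs converge to $p$ but satisfy $\|x_n-x_n'\|\ge\vartheta_n$ for infinitely many $n$.*

**Proof.** Put $\eta=v_1=c\tau$. Choose increasing regular integers $N_j$, large enough for Theorem 1, with $\vartheta_{N_j}\le2^{-j}\eta$. Let $A_j$ and $T_j$ be the corresponding operators. On the orthogonal sum of copies of $\mathbf R^6$ indexed by $j\ge1$, let $A$ and $T$ act on the $j$th copy as $2^{-j}A_j(2^j\,\cdot)$ and $2^{-j}T_j(2^j\,\cdot)$. Let $C$ be the orthogonal sum of the subspaces, and let $f\equiv0$. Scale the $j$th solution and starting points by $2^{-j}$.

The operator $A$ has bounded range and acts continuously on each finite-dimensional block, so it is sequentially weakly continuous. With $\alpha_n\equiv0$, the algorithm acts blockwise. In the $j$th block the error tends to zero and is at most $K2^{-j}$, by Lemma 5. Hence both runs converge to $p$. At time $N_j$, their $j$th blocks differ by at least $2^{1-j}\eta$. □

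Finally, Theorem 2 does not extend to pseudomonotone operators, even when $T=I$.

**Example 1.** Let $H=C=\mathbf R$, $T=I$, $f\equiv\frac12$, $\alpha_n\equiv0$ and
$$A_\vartheta x=\max\big\{-1,\ \min\{x,\ \max\{\tfrac12-x,\vartheta\}\}\big\}.$$
For $\vartheta>0$, this bounded $1$-Lipschitz function has the sign of $x$. It is therefore pseudomonotone, and $\Omega=\{0\}$.

Consider first the iteration with $\vartheta=0$. The sequence starting at $1$ stays in $[\frac12,1]$, where $A_0=0$. On $[0,\frac12)$ we have $A_0x\ge2x(\frac12-x)$ and $0\le u_n\le x_n-\tau(1-\tau)A_0x_n$. So the sequence starting at $0$ stays in $[0,\frac12)$. Once $\beta_n\le\frac12$, it satisfies
$$x_{n+1}\le x_n-(\tfrac12-x_n)\big(\nu\tau(1-\tau)x_n-\beta_n\big).$$
Fix $\eta>0$ and take $n$ large. While $x_n\ge\eta$, the positive number $\frac12-x_n$ grows geometrically. If $x_n<\eta$, then $x_{n+1}\le\eta+\beta_n$. Hence $x_n\to0$.

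For every large $N$, the two sequences thus differ by more than $\frac13$ at time $N$. By continuity, the same holds for all sufficiently small $\vartheta>0$. So, for pseudomonotone operators, the worst-case late separation is at least $\frac13$, however small $\tau$ is.

We have not optimized the constants $c$ and $K$, which are far apart. We have also not treated the regime $\tau_1L>\mu$, in which different runs may use different step sizes.
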